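# On the limit cycles of Kikuchi's natural iteration method for hypercube approximations in four and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural iteration method is known to decrease the cluster variational free energy of the hypercube approximation in dimension $d\le3$. We show that no restriction on the interactions can extend this guarantee to $d\ge4$. We consider binary spins on a periodic lattice of even side $L\ge2^d$, and the undamped method with no homogeneity assumption. For every finite hamiltonian with interactions inside elementary hypercubes, an open set of initial conditions is attracted to cycles of period two. This includes the Ising model at any positive temperature and in any field. The cycles lie on the boundary of the variational domain, and are built from linear codes by a construction that is not translation invariant.

## I. Introduction

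The cluster variation method (CVM) approximates the free energy of a lattice system by a functional of the probability distributions of certain basic clusters [1–3]. A standard way to minimize this functional is Kikuchi's natural iteration method (NIM) [4].

Pretti [5] proved that the NIM decreases the free energy whenever the positive subcluster coefficients of the entropy expansion can be allocated to larger subclusters with negative coefficients. A closely related condition had been given by Heskes, Albers and Kappen [6]. For the hypercube approximation, Pretti verified his condition for $d\le3$ and found that it fails beyond. He also observed oscillations numerically for the Ising model in $d=4$, and conjectured that the condition might be necessary. Later work includes a converse to the analogous condition for concavity of the entropy, for two-layer region graphs [7]. There is also a numerical report that the NIM can drive probabilities to zero while the free energy keeps decreasing [8]. We know of no published proof that the NIM can oscillate for the Ising model.

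A condition on the entropy coefficients ignores the hamiltonian. When it fails, one might expect trouble for some models only, and hope for a finer criterion involving the couplings. This is what happens for belief propagation, which converges from all initial conditions when the couplings are weak enough [9].

In this article we show that no such criterion exists for the NIM in the hypercube approximation. For every $d\ge4$, on every large enough periodic lattice of even side, and for *every* finite hamiltonian on binary spins, the NIM oscillates from an open set of initial conditions. Thus, for this family of approximations, Pretti's conjecture holds separately for each model, even the model with no interactions. We use the complete formulation of Ref. [5], in which each basic cluster has its own distribution.

The proof has two parts. We first give a sufficient condition for oscillation, in terms of a pair of linear codes on one hypercube, and then construct such codes for all $d\ge4$. Two ideas are borrowed. Testing a word by its restrictions to coordinate hyperplanes comes from the theory of locally testable codes [10]. Twisting a linear system so that it stays locally consistent is in the spirit of Cai, Fürer and Immerman [11]; our twists have the geometry of Volterra's cuts for dislocations.

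## II. The hypercube free energy

Each site of the lattice $\mathbb Z_L^d$ carries a spin with values in $\mathbb F_2=\{0,1\}$. The basic clusters are the hypercubes $\gamma_n=n+\{0,1\}^d$, and the subclusters are their proper faces. Faces of codimension 1 are called *facets*, and faces of codimension 2 are called *ridges*.

A face $\alpha$ of codimension $k$ has entropy coefficient $(-1)^k$ and lies in $2^k$ basic clusters, so its normalized coefficient is [5]
$$b_\alpha=(-1/2)^k .$$
The hamiltonian, in units of $k_BT$, is $\sum_\gamma h_\gamma(x_\gamma)$, where the $h_\gamma$ are arbitrary real functions.

A family $p=\{p_\gamma(x_\gamma)\}$ is *compatible* if its marginal $p_\alpha$ on a face does not depend on the cluster $\gamma\supset\alpha$ used to compute it. Let $\Omega$ be the polytope of compatible families of probability distributions, and let $\Omega_+$ be the set of strictly positive ones. Open sets are meant relative to $\Omega$. With the notation
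$$\langle q,f\rangle=L^{-d}\sum_\gamma\sum_{x_\gamma}q_\gamma(x_\gamma)f_\gamma(x_\gamma),$$
the CVM free energy per site is $F[p]=\langle p,\log p+g\rangle$, where
$$g_\gamma(x_\gamma)=h_\gamma(x_\gamma)+\sum_{\alpha\subsetneq\gamma}b_\alpha\log p_\alpha(x_\alpha). \tag{1}$$

## III. The natural iteration and its limit cycles

Given $p\in\Omega_+$, one NIM step computes $g$ from Eq. (1) and returns $\hat p_\gamma=e^{\lambda_\gamma-g_\gamma}$. The Lagrange multipliers $\lambda_\gamma$ enforce the constraints exactly. Equivalently [5], $\hat p$ minimizes $\langle q,\log q+g\rangle$ over $q\in\Omega$, at fixed $g$.

The minimizer is unique by strict convexity. It is strictly positive, because $\Omega$ contains the uniform family and $t\log t$ has slope $-\infty$ at zero. Stationarity therefore gives a number $\nu$ such that
$$\langle q,\log\hat p+g\rangle=\nu\qquad\forall q\in\Omega. \tag{2}$$
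We denote the successive iterates by $p^0,p^1,\dots$

**Theorem 1 (oscillation for every hamiltonian):** Let $d\ge4$, let $L\ge2^d$ be even, and let $B,\delta>0$. There is a nonempty open set $U\subset\Omega_+$ such that, for every hamiltonian with $|h_\gamma|\le B$ and every $p^0\in U$, the following hold.

1. The even and odd iterates converge to limits $p^{\rm even}$ and $p^{\rm odd}$. The error at step $t$ is $O(e^{-(5/4)^t})$.
2. On every basic cluster, the total variation distance between the two limits exceeds $1-\delta$.
3. Both limits have uniform marginals on sites and on nearest neighbor pairs.

The proof occupies Secs. IV and V. For comparison, when $d=2,3$ the proof in Secs. IV and V of Ref. [5] gives
$$F[p]-F[\hat p]\ge\langle p,\log p-\log\hat p\rangle .$$
Since $F$ is bounded, these Kullback–Leibler distances are summable along an orbit, and hence $p^{t+1}-p^t\to0$. We obtain a dichotomy in which the model plays no role.

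**Corollary:** Fix $d\ge2$, an even $L\ge2^d$, and any one hamiltonian as in Sec. II. Then $p^{t+1}-p^t\to0$ for all $p^0\in\Omega_+$ if and only if $d\le3$.

## IV. Sufficient condition for the oscillation

We look for a simplex in the boundary of $\Omega$ that attracts nearby orbits and on which the NIM acts as an involution. The compatibility constraints will leave so little freedom on this simplex that the hamiltonian can only shift the center of the involution.

Let $Q=\{0,1\}^d$, and let $C_0\subsetneq C\subset\mathbb F_2^Q$ be linear subspaces (codes). For a face $\alpha$ of $Q$, let $C|_\alpha$ be the set of restrictions of words of $C$, and let $Z_\alpha$ be the space of words of $C$ that vanish on $\alpha$. We call $\alpha$

- *separating* if $Z_\alpha\subset C_0$, so that different cosets of $C_0$ in $C$ have disjoint restrictions;
- *blind* if $C_0|_\alpha=C|_\alpha$, so that all cosets have the same restrictions;
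- *full* if $C|_\alpha=\mathbb F_2^\alpha$.

A word $x\in\mathbb F_2^Q$ *passes* on a facet $f$ if $x_f\in C|_f$, and *fails* otherwise. The *weight* of $f$ is $1/2-n_f/8$, where $n_f$ is the number of ridges in $f$ that are not full.

**Theorem 2 (sufficient condition for the oscillation):** Let $d\ge4$, and suppose that $C_0\subsetneq C$ have the following properties.

(i) $Z_f=0$ for every facet $f$.

(ii) Exactly $4(d+1)$ ridges are separating, and the other ridges are blind. Every face of codimension at least 3 is blind and full.

(iii) All facet weights are nonnegative, and every $x\notin C$ fails on facets of total weight at least $3/2$.

(iv) The spaces $Z_r$ of the separating ridges $r$ span a subspace of $C_0$ of codimension at most $d$.

Then Theorem 1 holds in dimension $d$.

Properties (i) and (iv) produce the simplex, (iii) makes it attracting, and (ii) yields the involution. A hypercube has $2d(d-1)$ ridges, so (ii) would be impossible for $d\le3$.

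Since $L$ is even, reduction of the coordinates modulo 2 identifies each basic cluster with $Q$, consistently on overlaps. We use this identification throughout.

**Lemma 1 (rigidity):** There are offsets $o_\gamma\in\mathbb F_2^Q$ with the following properties. For each coset $s\in C/C_0$, the uniform distributions $\mu^s_\gamma$ on $o_\gamma+s$ form a compatible family $\mu^s$. Every compatible real family supported on the sets $o_\gamma+C$ is a linear combination of the $\mu^s$.

**Proof:** By (iv), $C_0$ has a basis made of two kinds of words: at most $d$ arbitrary words, and words that each vanish on some ridge. By (i), the basis has fewer than $2^{d-1}\le L/2$ elements. To each basis word $\tau$ we assign a direction $j$, a height $\beta\in\mathbb Z_L$, and a set of sites $A$ in the hyperplane $v_j=\beta$.

- Words of the first kind receive different directions $j$, with $\beta=0$ and $A=\{v_j=0\}$.
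- Suppose a word of the second kind vanishes on the ridge $\{v_i=\rho_i,\ v_j=\rho_j\}$ of $Q$, with $i<j$. Choose $\beta\equiv\rho_j\pmod 2$, using different heights for different words of this kind, and put $A=\{v_i=\rho_i+1,\ v_j=\beta\}$.

The word $\tau$ contributes $\tau(v)$ to $o_{\gamma_n}(v)$ if $v\in A$ and $n_j=\beta$, and zero otherwise. The offsets are the sums of these contributions.

Say that a lattice facet is *cut* by $\tau$ if it lies in $v_j=\beta$ and meets $A$. The contributions of $\tau$ to two adjacent clusters agree on their common facet unless that facet is cut. On a cut facet $f$ they differ by $\tau|_f$, because $\tau$ vanishes on $f\setminus A$. Hence
$$o_\gamma+o_{\gamma'}=\tau_f\quad\text{on } f=\gamma\cap\gamma',$$
where $\tau_f\in C_0$ is the sum of the basis words that cut $f$. So each $\mu^s$ is compatible on facets. It is then compatible on all faces, since the clusters containing a face are connected through facets containing it.

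Now let $p$ be compatible and supported on the sets $o_\gamma+C$. Put $P_\gamma(z)=p_\gamma(o_\gamma+z)$ for $z\in C$. By (i), compatibility on $f$ reads
$$P_{\gamma'}(z+\tau_f)=P_\gamma(z). \tag{3}$$
Thus all the $P_\gamma$ are translates of one another. They are invariant under translation by the sum of the $\tau_f$ along any closed path of adjacent clusters.

Consider the path of four clusters around a lattice ridge. It crosses an even number of facets cut by any given word of the first kind. For a word of the second kind, the number is odd exactly when the ridge lies in
$$\{v_i\in\{\rho_i,\rho_i+2\},\ v_j=\beta\}.$$
No ridge has this property for two different words, so every word of the second kind is the sum along such a path.

A straight path around the lattice in direction $j$ gives the word of the first kind assigned to $j$, if there is one, plus words of the second kind. Therefore $P_\gamma$ is invariant under all of $C_0$. By Eq. (3), it is also independent of $\gamma$. ∎

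Call the configurations in $o_\gamma+C$, and their restrictions to faces, *allowed*. Call all others *forbidden*. Let $\varepsilon(p)$ be the sum of all forbidden entries of all the $p_\gamma$.

Fix one basic cluster $\gamma$. Define $w_s(p)$ as the probability of $o_\gamma+s$, plus an equal share of the forbidden probability of that cluster. The $w_s$ are linear in $p$, and they sum to one on $\Omega$. By Lemma 1, the linear map $p\mapsto p-\sum_sw_s(p)\mu^s$ on compatible real families vanishes whenever the forbidden entries do. It is therefore a linear function of those entries, and
$$p=\sum_sw_s\mu^s+O(\varepsilon)\qquad(p\in\Omega). \tag{4}$$
Writing $0$ for the coset $C_0$, we set
$$y_s=\log(w_s/w_0),\qquad E_s=\langle\mu^s-\mu^0,h\rangle .$$
Hats denote the corresponding quantities for $\hat p$.

**Lemma 2 (one step):** For any $B,R>0$ there are $K,\varepsilon_*>0$ such that, if $|h_\gamma|\le B$, $p\in\Omega_+$, $\max_s|y_s|\le R$ and $\varepsilon\le\varepsilon_*$, then
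$$\hat\varepsilon\le K\varepsilon^{3/2},\qquad|\hat y_s+y_s+E_s|\le K\varepsilon\quad\forall s. \tag{5}$$

**Proof:** The constants below depend only on $B$, $R$, the lattice and the codes, and may change from line to line. For small $\varepsilon_*$, Eq. (4) bounds all allowed probabilities away from zero. Hence $|g|\le K$ on allowed configurations.

Let $x_\gamma$ be forbidden. By (ii), its restriction to a proper face can be forbidden only if the face is a facet or a ridge that is not full. If $x_r$ is forbidden, so are the restrictions to the two facets $f,f'$ of $\gamma$ that contain $r$. Since $p_r(x_r)$ is at least as large as either facet probability,
$$\tfrac14\log p_r(x_r)\ge\tfrac18\log p_f(x_f)+\tfrac18\log p_{f'}(x_{f'}).$$
A forbidden facet configuration has probability at most $\varepsilon$. Applying (iii) to the word $x_\gamma+o_\gamma$, we get
$$g_\gamma(x_\gamma)\ge\sum_{f:\ x_f\text{ forbidden}}\Big(\frac12-\frac{n_f}8\Big)\log\frac1{p_f(x_f)}-K\ \ge\ \frac32\log\frac1\varepsilon-K. \tag{6}$$

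In particular $g\ge-K$ everywhere, and Eq. (2) with $q=\hat p$ gives $\nu\ge-K$. With $q=\mu^s$, it then gives $\langle\mu^s,\log\hat p\rangle\ge-K$. All the logarithms are nonpositive, so $|\log\hat p|\le K$ on every allowed configuration.

Next, Eq. (2) implies
$$\Big\langle\hat p-\sum_s\hat w_s\mu^s,\ \log\hat p+g\Big\rangle=0 .$$
By Eq. (4), the allowed configurations contribute $O(\hat\varepsilon)$. Therefore
$$K\hat\varepsilon\ \ge\sum_{\rm forbidden}\hat p\,(\log\hat p+g)\ \ge\ \hat\varepsilon\Big(\log\hat\varepsilon+\frac32\log\frac1\varepsilon-K\Big),$$
where the last step uses Jensen's inequality and Eq. (6). Dividing by $\hat\varepsilon>0$ proves the first bound.

Finally, let $x_\gamma\in o_\gamma+s$. Up to a factor $1+O(\varepsilon)$, the probability $p_\alpha(x_\alpha)$ equals $w_s/\#(C_0|_\alpha)$ on a separating face, and $1/\#(C_0|_\alpha)$ on a blind face. Up to a factor of the same kind, $\hat p_\gamma(x_\gamma)$ equals $\hat w_s/\#C_0$. By (i) and (ii), the coefficients of the separating proper faces of $\gamma$ add up to
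$$-\frac{2d}2+\frac{4(d+1)}4=1 .$$
Equation (2) with $q=\mu^s$ thus becomes
$$\nu=\log\hat w_s+\log w_s+\langle\mu^s,h\rangle+\text{const}+O(\varepsilon),$$
with a constant independent of $s$. Subtracting the equation for $s=0$ proves the second bound. ∎

**Proof of Theorem 2:** Fix a nonzero coset, denoted by $1$, and a large number $M$. Apply Lemma 2 with $R=2M+2B+2$. Choose $0<\eta\le\min(\varepsilon_*,1/e)$ so small that
$$K\eta^{1/4}\le1,\qquad K\sum_{t\ge0}\eta^{(5/4)^t}\le1 .$$
Let $U\subset\Omega_+$ be defined by
$$\varepsilon<\eta,\qquad-2M-1<y_1<-2M,\qquad-M-1<y_s<-M\quad(s\ne0,1).$$
This set is open. It is nonempty, since it contains a suitable mixture of the $\mu^s$ with a little of the uniform family.

The map $y\mapsto-E-y$ is an isometric involution, and $|E_s|\le2B$. By induction from Eq. (5), we have $\varepsilon^t\le\eta^{(5/4)^t}$, where superscripts on $\varepsilon$ and $y$ label the iterates. Moreover, in the maximum norm, $y^t$ stays within distance 1 of $y^0$ for even $t$, and of $-E-y^0$ for odd $t$. In particular Lemma 2 applies at every step.

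It follows that $y^{t+2}-y^t=O(\eta^{(5/4)^t})$. Together with Eq. (4), this proves statement 1 and shows that both limits are mixtures of the $\mu^s$.

As $M\to\infty$, the weight $w_0$ of the even limit and the weight $w_1$ of the odd limit tend to one, uniformly in $h$ and $p^0$. Since $\mu^0_\gamma$ and $\mu^1_\gamma$ have disjoint supports, statement 2 holds for large $M$. Statement 3 follows from (ii), because sites and nearest neighbor pairs have codimension at least 3. ∎

## V. Construction of the codes

We now verify (i)–(iv) in every dimension $d\ge4$, which completes the proof of Theorem 1.

When all ridges are full, (iii) says that a word outside $C$ fails on at least three facets. The following observation helps to check this. Call a pair of directions $\{i,j\}$ *testing* if the sum of the four spaces $Z_r$, over the ridges normal to $i$ and $j$, is direct.

*A word that passes on all four facets normal to the directions of a testing pair belongs to $C$.* Indeed, let it agree with $z_a\in C$ on $v_i=a$, and with $z'_b\in C$ on $v_j=b$. Then $z_a+z'_b$ vanishes on the ridge $\{v_i=a,v_j=b\}$. These four words sum to zero, so each is zero, and $z_0=z_1$.

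Below, $\operatorname{Tr}$ is the trace to $\mathbb F_2$, and $\omega\in\mathbb F_4$ satisfies $\omega^2+\omega=1$.

### A. Four dimensions

Let $\xi$ generate $\mathbb F_8^*$, and put $\theta(v)=\xi^{v_1+v_2+2v_3+4v_4}$. Let $C$ consist of the words
$$x(v)=\operatorname{Tr}(z\,\theta(v))+e, \tag{7}$$
with $z\in\mathbb F_8$ and $e\in\mathbb F_2$. Let $C_0$ be given by $e=0$.

The ridges are squares. On a square parallel to directions $i,j$, the values of $\theta$ are proportional to $1,t_i,t_j,t_it_j$, where $(t_1,\dots,t_4)=(\xi,\xi,\xi^2,\xi^4)$.

If $\{i,j\}\ne\{1,2\}$, these four elements are distinct and their sum $(1+t_i)(1+t_j)$ is nonzero. They form an affine basis of $\mathbb F_8$, so $C$ restricts bijectively to the square. These 20 squares are separating and full. Every facet contains one of them, which gives (i).

On the four squares parallel to directions $1,2$, the values are proportional to $1,\xi,\xi,\xi^2$. Both codes restrict to the configurations whose two middle spins are equal. These squares are blind but not full. On an edge, the two values of $\theta$ are linearly independent, so $C_0$ restricts onto all configurations. This proves (ii). Property (iv) holds because $\dim C_0=3$.

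For (iii), the facets normal to direction 1 or 2 have weight $1/2$, and the others have weight $1/4$. Divide the facets into three groups of weight 1: those normal to 1, those normal to 2, and the rest. Two facets in different groups meet in a square to which $C$ restricts bijectively.

Let $x\notin C$. If $x$ passes in at most one group, it fails with weight at least 2. Otherwise it agrees with one and the same codeword on all facets where it passes. It must then fail on at least one facet of each opposite pair, with total weight at least $\frac12+\frac12+\frac14+\frac14=\frac32$.

### B. Five dimensions

The polynomial $X^4+X^3+\omega X^2+X+1$ times its conjugate is $X^8+X^5+X^4+X^3+1$, a factor of $X^{17}-1$. Let $\xi\in\mathbb F_{256}$ be a root of the former polynomial. It has order 17, degree 8 over $\mathbb F_2$, and degree 4 over $\mathbb F_4$. Its powers satisfy
$$\begin{aligned}
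\xi^4&=\xi^3+\omega\xi^2+\xi+1, & \xi^5&=\omega^2\xi^3+\omega^2\xi^2+1, & \xi^6&=\xi^2+\omega\xi+\omega^2,\\
\xi^7&=\xi^3+\omega\xi^2+\omega^2\xi, & \xi^8&=\omega^2\xi^3+\xi^2+\xi+1 .
\end{aligned}\tag{8}$$
Put
$$\theta(v)=\xi^{1+v_1+2v_2+4v_3+8v_4}\,\omega^{1+v_5}.$$
Define $C$ by Eq. (7) with $z\in\mathbb F_{256}$, and define $C_0$ by $\operatorname{Tr}z+e=0$.

Squaring permutes the elements $\theta(v)$ according to the symmetry
$$v\mapsto(1-v_4,v_1,v_2,v_3,1-v_5).$$
This symmetry has order 8. Its fourth power flips $v_1,\dots,v_4$ and fixes no ridge. The 40 ridges therefore form five orbits of size 8, with the representatives listed in Table I.

**Table I.** Expansions of 1 on five ridges, which follow from Eq. (8). In the last three rows, a coefficient $1=\omega+\omega^2$ accounts for two sites.

| ridge | expansion of $1$ | number of sites |
|---|---|---|
| $v_4=0,\ v_5=0$ | $\omega(\xi^2+\xi^3+\xi^5+\xi^6+\xi^7+\xi^8)$ | 6 |
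| $v_4=0,\ v_5=1$ | $\omega^2(\xi^2+\xi^4+\xi^6+\xi^7)$ | 4 |
| $v_3=0,\ v_4=0$ | $\xi+\omega\xi^2+\xi^3+\xi^4$ | 7 |
| $v_3=1,\ v_4=0$ | $\omega^2\xi^5+\xi^6+\xi^7+\xi^8$ | 7 |
| $v_2=0,\ v_4=0$ | $\omega^2\xi+\omega\xi^2+\omega\xi^6$ | 3 |

On each ridge, the eight values of $\theta$ form an $\mathbb F_2$-basis of $\mathbb F_{256}$. For the first four rows this follows from the degrees of $\xi$. For the last row, Eq. (8) shows that $1,\xi,\xi^4,\xi^5$ are independent over $\mathbb F_4$.

Thus every ridge $r$ is full, and $Z_r$ is spanned by one word with parameters $(z_r,1)$, where $z_r\ne0$. There is also a unique set $A_r\subset r$ with $\sum_{v\in A_r}\theta(v)=1$. Its size is given in the table.

Summing Eq. (7) over $A_r$ gives $\operatorname{Tr}z_r=\#A_r \bmod 2$. If $\#A_r$ is odd, then $Z_r\subset C_0$ and $r$ is separating. If it is even, then $C=C_0+Z_r$ and $r$ is blind. So exactly 24 ridges are separating.

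Suppose $C_0$ did not restrict onto all configurations of some square. Since $C$ does, the functional $\operatorname{Tr}z+e$ would equal the sum of $x(v)$ over a subset of that square. This subset would be one of the odd sets $A_r$. However, those sets have either seven sites or three sites that span three directions. This proves (ii).

Put $(t_1,\dots,t_5)=(\xi,\xi^2,\xi^4,\xi^8,\omega)$. For the four ridges normal to $i,j$, the elements $z_r$ are proportional to $t_it_j,t_j,t_i,1$. These are linearly independent, being proportional to the values of $\theta$ on a square. So every pair of directions is testing.

The remaining properties follow from this. A facet is the union of two parallel ridges, which gives (i) and shows that $\dim C=9$. Two failing facets always leave a testing pair untouched, which gives (iii). The ridges normal to $3,4$ are separating, and their spaces $Z_r$ span four of the eight dimensions of $C_0$, which gives (iv).

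### C. Six dimensions

For $d\ge6$, let $\Gamma$ be the graph on the directions formed by the cycle $1,2,\dots,d$ and the chord $\{1,4\}$. It has $d+1$ edges and no triangle. A *$\Gamma$-ridge* is a ridge whose two normal directions form an edge of $\Gamma$. These will be the separating ridges.

Let $d=6$. For $j\ne k$, put $u_{jk}=0$ on edges of $\Gamma$ and $u_{jk}=1$ otherwise. Every function $Q\to\mathbb F_4$ has a unique expansion
$$x(v)=\sum_{S\subset\{1,\dots,6\}}x_S\prod_{i\in S}\omega^{v_i}\prod_{i\notin S}\omega^{-v_i},$$
and it is binary exactly when $x_{S^c}=x_S^2$ for all $S$. Let $C$ consist of the binary words such that, for some $\lambda\in\mathbb F_4$,
$$x_{\{j\}}=0,\qquad x_{\{j,k\}}=\lambda u_{jk}\qquad\forall j\ne k .$$
Let $C_0$ be given by $x_\emptyset=0$. The coefficients with $\#S=3$ are free, up to conjugation. This choice uses the familiar fact that every third layer of a hypercube suffices to meet all its squares [12].

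Consider the restriction to a face whose set of normal directions is $J$. It has an expansion of the same form. The coefficient of $S\subset J^c$ is a combination of the $x_{S\cup I}$, $I\subset J$, with nonzero multipliers.

If $\#J=3$, each conjugate pair of coefficients can be prescribed independently through a free coefficient. So the face is blind and full. If $\#J=2$, the same is true except for the pair $\emptyset,J^c$. The coefficient of $\emptyset$ involves only $x_\emptyset$ and $\lambda u_J$. On a $\Gamma$-ridge it determines $x_\emptyset$, so the ridge is separating and full. On any other ridge it can be prescribed first, through $\lambda$, so the ridge is blind and full. This proves (ii).

Suppose a codeword vanishes on a facet normal to $k$. The coefficients of sizes 0, 1 and 2 give in turn $x_\emptyset=0$, $\lambda=0$, and $x_S=0$ for all triples $S\ni k$. Conjugation gives the other triples, which proves (i).

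For (iii), note that if $x$ passes on $v_k=a$, then the vector
$$\big(\omega^{-a}x_{\{j\}}+\omega^ax_{\{j,k\}}\big)_{j\ne k}$$
is a multiple of $(u_{jk})_{j\ne k}$. Call $k$ *sound* if $x$ passes for both values of $a$. In that case $(x_{\{j\}})_{j\ne k}$ is itself such a multiple.

Suppose $x$ fails on at most two facets, so that at most two directions are not sound. We have $x_{\{j\}}=0$ whenever $j$ has a sound neighbor in $\Gamma$. At most one $j$ has no sound neighbor, because $\Gamma$ has minimum degree 2 and its vertices of degree 2 have distinct neighborhoods.

The complement of $\Gamma$ contains the hamiltonian cycle $1,3,6,4,2,5$. If an exceptional $j$ exists, take a sound $k\ne j$ and a neighbor $j'\ne j$ of $k$ on this cycle. Since $u_{j'k}=1$ and $x_{\{j'\}}=0$, the multiple belonging to $k$ is zero. Thus $x_{\{j\}}=0$ as well.

Now $x_{\{j,k\}}=\lambda_ku_{jk}$ for every $k$ with a passing facet, that is, for all $k$ with at most one exception. The hamiltonian cycle stays connected when one vertex is removed, so these $\lambda_k$ coincide. Hence $x\in C$, proving (iii).

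For (iv), take an edge $\{i,j\}$ of $\Gamma$ and a pair $S$ disjoint from it. A word involving only $x_{S\cup i}$, $x_{S\cup j}$ and their conjugates vanishes on $\{v_i=a,v_j=b\}$ when
$$\omega^{a-b}x_{S\cup i}+\omega^{b-a}x_{S\cup j}=0 .$$
The choices $(a,b)=(0,0)$ and $(0,1)$ give two different lines, which span both coefficients. Since $\Gamma$ is connected, every triple arises as some $S\cup i$. Only $\lambda$ remains, so the codimension is at most 2.

### D. Seven and more dimensions

Here we use a random code. Let $\ell=2^{d-2}$ be the number of sites in a ridge. Choose the integer $k$ with
$$d-1\le\ell-3k\le d+1,$$
and put $m=\ell+k$. For $d\ge7$ we have $k\ge d+1$.

Let $P$ be the space of words that have the same parity $c(x)$ on all $\Gamma$-ridges. Choose a linear map $G:\mathbb F_2^m\to P$ uniformly at random. Let $C$ be its image, and let $C_0=\{x\in C:c(x)=0\}$. The $\Gamma$-ridges are then separating.

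The orthogonal space $P^\perp$ consists of the sums of an even number of indicators of $\Gamma$-ridges. Each such sum is a polynomial in $v$ of degree at most 2. Its quadratic part has an even number of monomials, all of them edges of $\Gamma$. We use two elementary facts.

- A polynomial of degree at most 2 supported on a ridge is zero or the indicator of that ridge. In particular, no nonzero word of $P^\perp$ is supported on a ridge.
- A polynomial of degree at most 2 supported on an affine hyperplane is the indicator of the hyperplane times an affine function. These polynomials form a space of dimension $d$.

We bound three failure probabilities.

*Ridges.* A linear functional that is nonzero on $P$ vanishes on $C$ with probability $2^{-m}$. By the first fact, the $\ell$ coordinates on any ridge are independent functionals on $P$. On a ridge that is not a $\Gamma$-ridge, they remain independent together with $c$, as one sees from the quadratic parts. So, except with probability
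$$2d(d-1)\,2^{\ell+1-m}=4d(d-1)\,2^{-k},$$
all these sets of functionals are independent on $C$. Then $C_0\ne C$, all ridges are full, and the ridges other than $\Gamma$-ridges are blind. Since $\Gamma$ has no triangle, every smaller face lies in a blind ridge. This gives (ii).

*Facets.* For $z\ne0$, the word $Gz$ is uniform in $P$. By the second fact, it vanishes on a given facet with probability at most $2^{d-2\ell}$. So $G$ is injective and (i) holds, except with probability
$$2d\,2^{m+d-2\ell}\le4d\,2^{-2k}.$$

*Testing pairs.* Suppose that $G$ is injective and an edge $\{i,j\}$ of $\Gamma$ is not testing. Take a relation among its four spaces $Z_r$ with as few nonzero terms as possible. We obtain parallel ridges $r_0,\dots,r_n$, with $1\le n\le3$, and linearly independent vectors $z_1,\dots,z_n$ such that
$$Gz_a=0\ \text{ on } r_a\quad(1\le a\le n),\qquad \sum_aGz_a=0\ \text{ on } r_0 .$$
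These are $(n+1)\ell$ linear conditions on a uniform element of $P^n$. A dependency among them is a tuple $(\phi_0,\dots,\phi_n)$, with $\phi_a$ supported on $r_a$ and $\phi_0+\phi_a\in P^\perp$.

By the first fact, $\phi_0$ determines the tuple. Since $r_0\cup r_1$ is an affine hyperplane, the second fact shows that $\phi_0$ is affine on $r_0$. So the dependencies have dimension at most $d$.

For $n=3$ they have dimension at most 1. Indeed, suppose $\phi_0$ depended on some $v_l$ with $l\ne i,j$. The two sums $\phi_0+\phi_a$ supported on facets would contain the monomials $v_iv_l$ and $v_jv_l$, respectively. This would give a triangle in $\Gamma$.

Summing over the ridges and the vectors $z_a$, the failure probability for one edge is at most
$$6\cdot2^{m-2\ell+d}+4\cdot2^{2m-3\ell+d}+2^{3m-4\ell+1}\le12\cdot2^{-2k}+8\cdot2^{-k}+2^{2-d}.$$

We require the three edges $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ to be testing. The total failure probability is then at most
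$$[4d(d-1)+24]\,2^{-k}+(4d+36)\,2^{-2k}+12\cdot2^{-d}.$$
With $k$ replaced by its lower bound $d+1$, this expression decreases with $d$ and is below $0.85$ at $d=7$. So a suitable $G$ exists.

For this $G$, two failing facets leave one of the three testing pairs untouched, which gives (iii). The four spaces $Z_r$ of a testing edge span $4k$ dimensions, while $\dim C_0=m-1$. The codimension is $\ell-3k-1\le d$, which gives (iv). ∎

## VI. Conclusions

We have shown that the bound $d\le3$ of Ref. [5] is optimal for each individual hamiltonian on binary spins, on periodic lattices of even side $L\ge2^d$. In four and more dimensions, a single open set of initial conditions leads to oscillation for all hamiltonians below any prescribed size. Neither high temperature, nor a strong field, nor ferromagnetic couplings can restore convergence from every initial condition.

The failure may go unnoticed in a computation. For the Ising model, the magnetizations and nearest neighbor correlations converge along our orbits, with limit zero at every temperature and field. Moreover, all $E_s$ vanish for this model, and on the simplex of Lemma 1 we have $F=2\sum_sw_s\log w_s+\text{const}$. For $d\ne6$ our codes have two cosets, so the cycle just exchanges $w_0$ and $w_1$, and the free energy converges too. Cycles at constant free energy, which Pretti's theorem excludes for $d\le3$, thus do occur for the Ising model in $d=4$.

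The result concerns the undamped method with an exact inner loop. Our initial conditions lie close to the boundary of $\Omega$, and the construction breaks translation invariance. We therefore make no claim about the uniform initial condition or about implementations that impose lattice symmetries, and we do not identify our cycles with those observed numerically in Ref. [5]. Nor have we addressed Pretti's conjecture for other choices of basic clusters.
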